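# Any Number of Energy Harvesting Relays on a Collision Channel: Product Form for Saturated Sources and Exact Thresholds for Balanced Bursty Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted random access on a collision channel with erasures, shared by any number of sources and any number of relays that have no traffic of their own. Packets follow arbitrary Markovian routes, and each node harvests energy as a Bernoulli process into an unlimited battery. For saturated sources we obtain the exact stability condition, apart from equality cases, together with closed forms for the throughput and the joint limit law of the relay queues. If the condition holds and the relays transmit with probabilities below one, their queues are asymptotically independent, and the throughput depends neither on these probabilities nor on the relays' harvesting rates. If, in addition, each source's transmission probability is below its harvesting rate, this throughput vector (when positive) is the exact stability threshold for bursty arrivals proportional to it. Finally, for a chain with identical links and one bursty source, we find the supremum of the rates that can be stabilized from every initial state. From three hops on it exceeds the saturation bound, by a factor that can approach $e$.

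## I. Introduction

A node that harvests its energy can transmit only when it holds both a packet and a charge. Under random access its data queue and its battery are therefore coupled to those of every other node. Jeon and Ephremides [3] studied the resulting stability problem for two nodes and a common receiver.

In network-level cooperation, a relay takes over packets that it decodes and the destination does not [4]. Pappas, Kountouris, Jeon, Ephremides and Traganitis [1] combined this with energy harvesting. They gave inner and outer bounds on the stability region for one source and one relay, and later showed that the two bounds agree once the transmission probabilities are optimized [2]. They regarded larger networks as out of reach because of the interaction between queues.

Exact results are scarce even with unlimited energy. For saturated sources, one relay is analyzed in [5], where the throughput is shown not to depend on the relay's transmission probability. Two relays are treated by dominant systems in [6] and, with adaptive access and multipacket reception, by a Riemann–Hilbert problem in [7]. Markov models of particular multihop networks go back to [8]. For bursty nodes without relaying, the classical results cover two or three nodes and the symmetric case [9]–[11].

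Here we solve the collision channel model of [1] for saturated sources, any number of harvesting relays without their own traffic, and arbitrary Markovian routing, leaving out only equality cases. We then derive two exact results for bursty traffic. The first is the stability threshold along the direction of the saturated-source throughput vector, when the sources are not short of energy and the relays are not overloaded and transmit with probabilities below one. The second is the maximum stable throughput of a chain with identical links. It shows that the agreement with the saturation bound found in [2] is special to two hops.

The main obstacle is the one identified in [1]: dummy packets consume energy, so a system that sends them does not dominate the original one. We avoid such comparisons in three steps.

1. We use the discrete-time Burke theorem [12] to hide part of each battery. A node with a packet then transmits with conditional probability at least $\min(\delta,q)$, where $\delta$ is its harvesting rate and $q$ its transmission probability.
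2. We measure time in idle slots, which turns the relays into a Jackson network [13] with possibly increased service rates. Related conditional distributions were used for single-hop ALOHA by Anantharam [14].
3. We show that, under the stability condition, the relay batteries are almost surely empty only finitely often.

Section II specifies the network and Section III states the results. Section IV proves the sufficient conditions and then the necessary ones. Section V lists what remains open.

## II. System Model

Time is slotted. The network has a destination, a set $\mathcal S$ of $M\ge1$ *sources*, which have traffic of their own, and a finite set $\mathcal R$ of *relays*, which do not. Every node, including a source, may forward packets.

At the start of slot $t$, node $i$ holds $Q_i(t)$ packets and $B_i(t)$ energy units, with no limit on either. It harvests one unit per slot with probability $\delta_i\in(0,1)$. If its queue and battery are both nonempty, it transmits with probability $q_i\in(0,1]$, and a transmission costs one unit. Packets and energy received in a slot are available from the next slot. Throughout, we exclude the critical choice $q_i=\delta_i$. A relay with $q_k=1$ is called *persistent*, and $\mathcal P$ is the set of persistent relays.

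Simultaneous transmissions all fail. A slot in which only $i$ transmits is a *solo slot* of $i$. Its packet then moves to node $j$ with probability $P_{ij}$, where $j=i$ means that it stays, and is delivered with probability $1-\sum_jP_{ij}$. Acknowledgments are immediate and error-free. We assume that $P$ has spectral radius below one and that every relay can be reached from a source. The network of [1] has

$$P_{SS}=(1-p_{SD})(1-p_{SR}),\qquad P_{SR}=(1-p_{SD})p_{SR},\qquad P_{RR}=1-p_{RD}.$$

The sources are either *saturated*, meaning that they always have a packet, or *bursty*, with Bernoulli arrivals of rates $\lambda_f>0$. All arrivals, harvests, transmission coins and channel outcomes are independent. We write $n(t)=(Q_k(t))_{k\in\mathcal R}$ for the vector of relay queues and $|n|$ for its sum.

The network is *stable* if, from every initial state, its data queues are tight:

$$\lim_{m\to\infty}\ \sup_t\Pr[Q_i(t)>m]=0 .$$

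This is substability in the terminology of [11]. Otherwise the network is *unstable*. The queues of saturated sources are not counted, and batteries may grow without bound.

## III. Main Results

Let

$$p_i=\min(\delta_i,q_i),\qquad y_i=\frac{p_i}{1-p_i}.$$

Let $u$ be the unique solution, necessarily positive, of the linear equations

$$u_f=y_f\quad(f\in\mathcal S),\qquad u_k=\sum_iu_iP_{ik}\quad(k\in\mathcal R),\tag{1}$$

and put $x_i=u_i/(1+u_i)$. Define

$$T=\Big(1+\sum_{k\in\mathcal P}u_k\Big)\prod_{i\notin\mathcal P}(1+u_i),\qquad b_f=y_f-\sum_iu_iP_{if},\qquad \mu_f=\frac{b_f}{T},\tag{2}$$

where the product includes the sources. For $0<x<q\le1$, let $\beta_{x,q}$ be the stationary law of an isolated queue with arrival probability $x$ and service probability $q$:

$$\beta_{x,q}(0)=1-\frac xq,\qquad \beta_{x,q}(m)=\frac xq(1-\rho)\rho^{m-1}\quad(m\ge1),\qquad \rho=\frac{x(1-q)}{q(1-x)}.\tag{3}$$

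The first proposition solves the network with saturated sources.

**Proposition III.1.** *Let the sources be saturated.*

*(a) Suppose that*

$$x_k<\min(\delta_k,q_k)\quad\text{for every relay }k.\tag{4}$$

*Then the network is stable, and from every initial state $n(t)$ converges in distribution to the following law $\pi$.*

- *The queues of the non-persistent relays are independent, with laws $\beta_{x_k,q_k}$.*
- *Independently of them, the persistent relays are all empty, or hold a single packet located at $k\in\mathcal P$, with probabilities proportional to $1$ and $u_k$ respectively.*

*Almost surely, the fraction of slots that are solo slots of node $i$ tends to $u_i/T$, and every relay battery tends to infinity.*

*(b) If $x_k>\min(\delta_k,q_k)$ for some relay $k$, the network is unstable.*

*Proof.* See Section IV-A for (a) and Section IV-B for (b). ∎

Thus $\mu_f$ is the net throughput of source $f$: the rate at which packets leave it, less the rate at which other nodes hand packets to it. As long as (4) holds and no relay is persistent, $\mu$ does not depend on the relays' parameters $\delta_k$ and $q_k$.

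The second proposition concerns bursty traffic. We call the arrival vector $\lambda$ *balanced* if it is a multiple of $\mu$. This is automatic for one source, and for any number of identical sources.

**Proposition III.2.** *Let the sources be bursty, with $q_f<\delta_f$ and $b_f>0$ for all $f\in\mathcal S$. Suppose that (4) holds, that no relay is persistent, and that $\lambda=r\mu$. Then the network is stable if $r<1$ and unstable if $r>1$.*

*Proof.* See Sections IV-A and IV-B. ∎

For the network of [1] with $\lambda_R=0$, the condition $\lambda_S<\mu_S$ is the first inequality of the region $\mathcal R_1$ of that paper. The inner bound of [1] has the following analogue for a general network, which we call the *saturation bound*. With $\lambda_k=0$ at the relays, it reads

$$\nu_i<p_i\prod_{j\ne i}(1-p_j)\quad\text{for all }i,\qquad \nu=\lambda(\mathrm{Id}-P)^{-1}.\tag{5}$$

It can be far from the true threshold. Suppose that a fixed share of one source's traffic is spread evenly over $N$ identical relays. The rate allowed by (5) decays exponentially in $N$. In contrast, $\sum_ku_k$ is constant, so (4) holds for large $N$ and $\mu_S$ stays bounded away from zero.

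The third proposition optimizes the transmission probabilities. A *chain* has nodes $1,\dots,h$, where $h\ge2$ and node $1$ is the only source. In a solo slot, the packet advances one hop with probability $a\in(0,1]$ and otherwise stays. Node $h$ sends to the destination.

**Proposition III.3.** *For a chain with a bursty source, the supremum of the arrival rates that are stable for some transmission probabilities is*

$$\lambda^*=\frac{a\,\delta(1-\delta)}{1+(h-2)\delta},\qquad \delta=\min\Big(\delta_1,\dots,\delta_h,\frac1{1+\sqrt{h-1}}\Big).$$

*It is approached with all relays persistent.*

*Proof.* See Sections IV-A and IV-B. ∎

For a chain, the optimized bound (5) is $a\max_{x\le\min_i\delta_i}x(1-x)^{h-1}$. This equals $\lambda^*$ for $h=2$ and is strictly smaller for $h\ge3$. If every $\delta_i\ge1/(1+\sqrt{h-1})$, then

$$\lambda^*=\frac{a}{(1+\sqrt{h-1})^2}\sim\frac ah,$$

which is asymptotically the rate of perfect scheduling, whereas the optimized bound is asymptotic to $a/(eh)$.

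No network has a gap larger than $e$. Indeed, stability implies $\mathbb EQ_i(t)/t\to0$, so the mean solo rates tend to $\nu_i$. Hence $\sum_i\nu_i\le1$ and $\nu_i\le\delta_i$. With $q_i=\nu_i/(1+\nu_i)$, the right side of (5) is $\nu_i/\prod_j(1+\nu_j)>\nu_i/e$, so $\lambda/e$ satisfies (5).

The gain from persistence in (2) needs $q_k=1$ exactly. For $q_k$ slightly below one, collisions between relays are rare but last correspondingly long. The energy constraint also matters, since two nonempty persistent relays with unlimited energy would collide forever.

## IV. Analysis

We first replace the batteries by simpler counters. Consider a node with $q>\delta$ and write its battery as $B=B^0+C$, a *hidden part* plus a *credit*.

The hidden part receives all harvested energy. In each slot in which it is nonempty, it releases one unit with probability $q$. Let $Z(t)$ indicate a release and $X(t)$ a transmission. If the node has a packet and $C(t)>0$, it transmits according to a fresh coin of bias $q$. If it has a packet and $C(t)=0$, it transmits exactly when $Z(t)=1$. Set

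$$C(t+1)=C(t)+Z(t)-X(t)\ge0 .\tag{6}$$

Given the whole past, the node transmits with probability $q$ exactly when $Q>0$ and $B>0$. So this is a construction of the original network.

The hidden part is an autonomous queue. If it starts with law $\beta_{\delta,q}$, then the $Z(t)$ are i.i.d. Bernoulli($\delta$). This is the discrete-time Burke theorem [12]. It follows from two identities implied by (3):

$$q\,\beta_{x,q}(m+1)=x(1-\rho)\rho^m,\qquad (1-q)^{\mathbf 1\{m>0\}}\beta_{x,q}(m)=(1-x)(1-\rho)\rho^m.\tag{7}$$

With $x=\delta$, they say that $Z$ is Bernoulli($\delta$) and independent of the remainder $B^0-Z$. Adding the next harvest restores the law $\beta_{\delta,q}$, and induction completes the argument.

Define the *reduced network* as the Markov chain $(Q,C)$ driven by i.i.d. variables $Z_i(t)$, with these conventions:

- A node with $q_i<\delta_i$ has $C_i=\infty$.
- A saturated node with $q_i>\delta_i$ has $C_i=0$, a value that (6) preserves.
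- Any non-persistent relay may also be started with $C_k=\infty$.

In the reduced network, a node with a packet transmits with probability $q_i$ if $C_i>0$, and with probability $\delta_i$ if $C_i=0$.

**Lemma IV.1.** *If tightness, convergence of $n(t)$ to a given law, or an almost sure long-run rate holds in the reduced network from every initial state, then it holds in the original network from every initial state. If the total queue tends to infinity with positive probability from some state of the reduced network whose credits are finite whenever $q_i>\delta_i$, then the original network is unstable.*

*Proof.* Start the hidden parts in their stationary laws. The queues, the credits and the batteries with $q_i<\delta_i$ then form a Markov chain. Let $(\mathcal G_t)$ be its filtration.

A battery with $q_i<\delta_i$ dominates a random walk with positive drift, so it is empty only finitely often. The credit of a saturated node with $q_i>\delta_i$ has negative drift until it is absorbed at zero. Hence a reduced network started at time $t_0$ from the current state, with the same randomness, agrees with this chain forever with probability tending to one as $t_0\to\infty$. The three properties therefore pass to this chain.

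The original network with initial batteries $B(0)$ is obtained by taking $C(0)=B(0)$ and conditioning on the event $H$ that all hidden parts start empty. Since $\Pr[H]>0$, tightness and almost sure statements are preserved. For convergence in law, write

$$\Pr[H,\ n(t)=m]=\mathbb E\big[\Pr[H\mid\mathcal G_\infty]\,\mathbf 1\{n(t)=m\}\big].$$

Approximate $\Pr[H\mid\mathcal G_\infty]$ in $L^1$ by $\Pr[H\mid\mathcal G_{t_0}]$ and apply the Markov property at $t_0$.

For the last claim, start the batteries with $q_i<\delta_i$ so high that they ever empty with arbitrarily small probability. The total queue then diverges with positive probability for some initial values of the hidden parts. ∎

From now on we work in the reduced network. We write $\mathbb E_t\Delta$ for the conditional mean increment in slot $t$. Let $\sigma_0(t)$ be the conditional probability that slot $t$ is idle, and $\sigma_i(t)$ that it is a solo slot of $i$. Nodes decide independently, and a node with a packet transmits with probability at least $p_i$. Hence

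$$\sigma_i\ge y_i\sigma_0\quad\text{whenever }Q_i>0,\tag{8}$$

with equality if $i$ is saturated or $q_i<\delta_i$.

We also note that *if some node has a packet, another solo slot occurs almost surely*. Otherwise the set of nonempty queues would eventually be constant, and the finite credits of those nodes would be absorbed at zero. All transmission probabilities would then be below one, and each slot would be solo with a fixed positive probability.

### A. Sufficient Conditions

In this subsection we assume (4), which is equivalent to $u_k<y_k$ for all relays. We also assume that each source is saturated or has $q_f<\delta_f$, so that $\sigma_f\le y_f\sigma_0$.

The first lemma adapts the piecewise linear Lyapunov functions for Jackson networks [15] to service rates that are only bounded below.

**Lemma IV.2.** *There are a function $L(n)\ge1$, constants $c,\gamma>0$ and a finite set $F$ such that $\log L$ is Lipschitz, $\log L(n)\ge c|n|$, and, whatever the credits,*

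$$\mathbb E_t\Delta L\le-\gamma\sigma_0L\qquad\text{when }n(t)\notin F .$$

*Proof.* If there are no relays, take $L=1$. Otherwise let $G=(\mathrm{Id}-P_{\mathcal{RR}})^{-1}$, $W=nG$ and $c_k=\sum_jG_{jk}\ge1$. A solo slot of relay $j$ changes $W$ by $-e_j$ in mean, where $e_j$ is the unit vector. A solo slot of source $f$ changes it by $P_{f\mathcal R}G$ in mean. By (1),

$$\mathbb E_t\Delta W_k\le u_k\sigma_0-\sigma_k .$$

For $\eta\le1$, put $\Phi_k=W_k/c_k+\eta\sum_jW_j$ and $L=\sum_ke^{\varepsilon\Phi_k}$. The stated properties of $\log L$ follow from $W\ge n$.

Write $U=\sum_{k\in\mathcal R}u_k$, $Y=\sum_{f\in\mathcal S}y_f$ and $\sigma_{\mathcal R}=\sum_{k\in\mathcal R}\sigma_k$. The increments of $\Phi_k$ are bounded by a constant $K$. They vanish outside solo slots, whose probability is at most $\sigma_{\mathcal R}+Y\sigma_0$. For $\varepsilon K\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives

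$$\frac{\mathbb E_te^{\varepsilon\Delta\Phi_k}-1}{\varepsilon}\le\frac{u_k\sigma_0-\sigma_k}{c_k}+(\eta U+\varepsilon K^2Y)\sigma_0+(\varepsilon K^2-\eta)\sigma_{\mathcal R}.$$

Let $2\alpha=\min_k(y_k-u_k)/c_k>0$. Choose $\eta$ and then $\varepsilon$ so that $\varepsilon K^2\le\eta$ and $\eta U+\varepsilon K^2Y\le\alpha$. By (8), the right side is at most $-\alpha\sigma_0$ if $n_k>0$. It is at most $(U+\alpha)\sigma_0$ in any case.

It remains to show that empty relays contribute little to $L$. Let $V=\max_jW_j/c_j$. With sums over relays,

$$W_k=n_k+\sum_jW_jP_{jk},\qquad c_k=1+\sum_jc_jP_{jk}.$$

So $n_k=0$ implies $W_k\le V(c_k-1)$, that is, $\Phi_k\le\max_j\Phi_j-V/c_k$. The share of these terms in $L$ tends to zero as $|n|\to\infty$. The claim follows with $\gamma=\varepsilon\alpha/2$. ∎

Define the *ideal network* by giving every relay infinite credit and starting with at most one packet in $\mathcal P$. This last property is preserved, because a persistent relay with a packet prevents solo slots of all other nodes. For a relay with $q_k>\delta_k$, define its *deficit* in the ideal network as $\sup_t\sum_{s<t}(X_k(s)-Z_k(s))$.

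**Lemma IV.3.** *Suppose there is an integer $K$ such that, in the ideal network started with $n=0$ and any source queues, all deficits are below $K$ with probability at least $1/2$. Then, from every state of the reduced network, there is almost surely a time $\tau$ such that $n(\tau)=0$ and all relay credits are positive from $\tau$ on.*

*Proof.* Call this event $A$. We first show that its probability is bounded away from zero over all initial states with $n$ in a given finite set.

Give each packet at a relay its distance to the exit from $\mathcal R$, counted in moves of positive probability. While $n\ne0$, another solo slot occurs. By (8), it belongs to a relay with conditional probability at least $y_{\min}/(y_{\min}+Y)$, where $y_{\min}=\min_ky_k$. The packet then reduces its distance with probability bounded below. So $n=0$ is reached with probability bounded below, uniformly in the credits and source queues.

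With a fixed positive probability, the next $K$ slots are idle and have all $Z_k=1$. Every relay credit is then at least $K$. By hypothesis, the credits stay positive forever with probability at least $1/2$. This proves the lower bound.

By Lemma IV.2, $L(n(t))$, started at any time and stopped on entering $F$, is a nonnegative supermartingale. Hence $\Pr[|n(t)|\to\infty]=0$, and almost surely some finite set is visited infinitely often. The conditional probability of $A$ given the past therefore does not tend to zero. By Lévy's zero–one law it tends to $\mathbf 1_A$, so $A$ holds almost surely. ∎

On $\{\tau\le t_0\}$, the reduced network agrees forever with the ideal network started at $t_0$ from the same queues. So whenever Lemma IV.3 applies, tightness, limit laws and long-run rates pass from the ideal network to the reduced one, and by Lemma IV.1 to the original one.

*Proof of Proposition III.1(a).* We show that $\pi$ is stationary for the ideal network. Let $m$ be a relay configuration with $\mathcal P$ empty, and let $\rho_k$ be given by (3) for $(x_k,q_k)$. Put

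$$g(m)=\prod_{k\in\mathcal R\setminus\mathcal P}(1-\rho_k)\rho_k^{m_k},\qquad w(m)=\prod_{f\in\mathcal S}(1-p_f)\prod_{k:\,m_k>0}(1-q_k).$$

Thus $w(m)$ is the idle probability in state $m$. By (7),

$$\pi(m)w(m)=\frac{g(m)}T,\qquad \pi(m+e_k)w(m)=\frac{u_kg(m)}T\quad(k\in\mathcal P).\tag{9}$$

Under $\pi$, consider the probability that node $i$ transmits alone and the other packets at the relays form configuration $m$. We claim that it equals $u_ig(m)/T$.

- For a source, it is $y_f\pi(m)w(m)$.
- For a persistent relay, it is the second expression in (9).
- For any other relay, it is $\frac{q_k}{1-q_k}\,g(m+e_k)/T$, and $\rho_kq_k/(1-q_k)=u_k$.

Every solo slot is of this form for exactly one $m$. For fixed $m$, these slots move probability among the states $m$ and $m+e_k$, $k\in\mathcal R$. The flow out of $m+e_k$ is $u_kg(m)/T$, and the flow into it is $\sum_iu_iP_{ik}\,g(m)/T$. These agree by (1), so the flows at $m$ agree as well. Summing over $m$ proves stationarity, since idle slots and collisions leave the state unchanged.

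The law $\pi$ charges every state. The empty state is reachable from every state and has a self-loop. The ideal network is therefore irreducible, aperiodic and positive recurrent. Summing over $m$ gives the idle rate $1/T$ and the solo rates $u_i/T$.

A non-persistent relay transmits at rate $q_k\pi(n_k>0)=x_k$. A persistent one transmits at rate $u_k/(1+\sum_{j\in\mathcal P}u_j)\le x_k$. Since $x_k<\delta_k$, all deficits are almost surely finite, and Lemma IV.3 applies. Each relay battery diverges because its harvesting rate exceeds its consumption rate. ∎

For bursty traffic we use a variant of Hajek's drift bound [16].

**Lemma IV.4.** *Let $\Phi\ge0$ be a function of the state $z$ of a Markov chain, with increments bounded by $K$. Suppose that there are horizons $1\le m(z)\le m^*$ and $c>0$ such that $\mathbb E_z\Phi(z(m(z)))\le\Phi(z)-c$ whenever $\Phi(z)$ is large enough. Then $\Phi(z(t))$ is tight from every initial state.*

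*Proof.* For small $\theta>0$, Taylor's formula gives $\kappa<1$ and $K_1$ such that, for all $z$,

$$\mathbb E_ze^{\theta\Phi(z(m(z)))}\le\kappa^{m(z)}e^{\theta\Phi(z)}+K_1 .$$

With $K_2=(e^{\theta K}/\kappa)^{m^*}$, we have

$$\mathbb E_ze^{\theta\Phi(z(t))}\le K_2\Big(\kappa^te^{\theta\Phi(z)}+K_1\sum_{0\le j<t}\kappa^j\Big).$$

For $t\le m^*$ this follows from the bounded increments. For larger $t$ it follows by induction, using the Markov property at time $m(z)$. The right side is bounded in $t$. ∎

*Proof of Proposition III.2 for $r<1$.* Here we do not show that the relay batteries stop emptying. We construct instead a Lyapunov function that works for all credits. Since no relay is persistent, $\sigma_0\ge\sigma_*:=\prod_i(1-q_i)>0$.

*Step 1: workloads.* Let $\widehat W=Q(\mathrm{Id}-P)^{-1}$, where $Q$ includes all nodes, and put $R_f=\widehat W_f/y_f$ for $f\in\mathcal S$. By (1) and (2), $\lambda(\mathrm{Id}-P)^{-1}=ru/T$. Hence

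$$\mathbb E_t\Delta R_f=d+\sigma_0\mathbf 1\{Q_f=0\},\qquad d=\frac rT-\sigma_0\in[-1,1].\tag{10}$$

Let $2\zeta=\min_fb_f/y_f>0$. By Lemma IV.2 and Jensen's inequality, a large enough multiple $\Psi$ of $\log L$ satisfies

$$\mathbb E_t\Delta\Psi\le-2\quad(n\notin F),\qquad |n|\le\zeta y_f\Psi\quad(f\in\mathcal S).$$

Put $V=\max(\Psi,\max_fR_f)$. At the relays, $\widehat W_{\mathcal R}\le nG+Vu_{\mathcal R}$. The entries of $GP_{\mathcal{RS}}$ are probabilities. So $Q_f=0$ implies

$$\widehat W_f=\sum_i\widehat W_iP_{if}\le V(y_f-b_f)+|n|,\qquad\text{and hence}\qquad R_f\le(1-\zeta)V.\tag{11}$$

*Step 2: a bounded horizon.* Let $J(m)=\sum_{t<m}(d(t)+\mathbb E_t\Delta\Psi)$. Consider the reduced network with saturated sources, started from $(n,C)$. The proof of Proposition III.1(a) gives $\mathbb E\sigma_0(t)\to1/T$. It also gives $\mathbb E\Psi(n(t))/t\to0$, since $\Psi(n(t))$ is tight and has bounded increments. As $r<1$, there is a horizon $m=m(n,C)$ with

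$$\mathbb EJ(m)\le-1 .$$

For $n\notin F$ we take $m=1$. For $n\in F$, note that $\mathbb EJ(m)$ depends on each credit only through $\min(C_k,m)$. The same $m$ therefore works on a neighborhood of $C$ in the compact space of credit vectors with entries in $\{0,1,\dots,\infty\}$. A finite subcover gives $m(n,C)\le m^*$ for all $(n,C)$.

*Step 3: the Lyapunov function.* Return to bursty sources. Let $K\ge1$ bound the increments of $\Psi$ and of the $R_f$. Set

$$c=\frac{\sigma_*}{4M},\qquad \eta=\frac{c}{4Km^*},\qquad \varepsilon=\frac{\eta}{2K^2m^*},$$

$$\Phi=\frac1\varepsilon\log\Big(e^{\varepsilon\Psi}+\sum_fe^{\varepsilon R_f}\Big)-\frac{1-\eta}{M}\sum_fR_f+\eta\Psi .$$

Then $\eta V\le\Phi\le2V+\varepsilon^{-1}\log(M+1)$, and the total queue is at most a constant times $V$.

Let $\omega_0$ and $\omega_f$ be the shares of $e^{\varepsilon\Psi}$ and $e^{\varepsilon R_f}$ in the sum under the logarithm. Taylor's formula and (10) give

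$$\mathbb E_t\Delta\Phi\le\eta(d+\mathbb E_t\Delta\Psi)+\omega_0(\mathbb E_t\Delta\Psi-d)+\sigma_0\sum_{f:\,Q_f=0}\Big(\omega_f-\frac{1-\eta}M\Big)+\frac{\varepsilon K^2}2 .$$

The second term is negative for $n\notin F$. For $n\in F$ it tends to zero as $V\to\infty$. By (11), an empty source has $\omega_f\le e^{-\varepsilon\zeta V}$, which is at most $1/(4M)$ for large $V$. Since $\eta\le1/2$, for large $V$ we obtain

$$\mathbb E_t\Delta\Phi\le\eta(d+\mathbb E_t\Delta\Psi)-c\,\mathbf 1\{\text{some source is empty}\}+\varepsilon K^2.\tag{12}$$

Run the bursty and the saturated network with the same randomness for $m=m(n,C)$ slots. Let $\chi$ be the probability that some bursty source is empty in one of these slots. Outside that event the two values of $J(m)$ agree, and each is at most $2Km^*$ in absolute value. So the bursty network has $\mathbb EJ(m)\le-1+4Km^*\chi$.

When $\Phi$ is initially large, (12) holds in all $m$ slots. The mean increment of $\Phi$ over these slots is then at most

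$$-\eta+4\eta Km^*\chi-c\chi+\varepsilon K^2m^*=-\frac\eta2 .$$

Lemmas IV.4 and IV.1 give stability. ∎

*Proof of achievability in Proposition III.3.* Let

$$\psi(y)=\frac{y}{(1+y)(1+(h-1)y)} .$$

This function increases up to $y=1/\sqrt{h-1}$ and then decreases. So $\lambda^*$ is the supremum of $a\psi(x/(1-x))$ over $0<x<\min_i\delta_i$.

Fix such an $x$, put $y=x/(1-x)$, and let $\lambda<a\psi(y)$. Take $q_1=x$ and make all relays persistent. Then $u_k=y$ for all $k$, so (4) holds.

In the ideal network, let $j$ be the number of hops left for the packet at the relays, with $j=0$ if there is none. Put $\kappa=y/(1+(h-1)y)$. When $Q_1>0$, the drift of $Q_1+\kappa j$ is

$$\lambda-ax\,(1-(h-1)\kappa)\quad\text{if }j=0,\qquad \lambda-\kappa a(1-x)\quad\text{if }j>0 .$$

Both expressions equal $\lambda-a\psi(y)<0$. By Lemma IV.4 the queues of the ideal network are tight.

To check the hypothesis of Lemma IV.3, fix a relay $k$. Let $\varphi=1/a$ if one of the nodes $2,\dots,k$ has a packet, and $\varphi=0$ otherwise. In every state,

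$$\mathbb E_t[X_k+\Delta\varphi]\le x .$$

Indeed, if the relays are empty, a packet enters with probability at most $ax$. If the packet is at $k$, it leaves with probability at least $a(1-x)$. In all other states, $X_k=\Delta\varphi=0$.

So the bounded variables $X_k+\Delta\varphi-Z_k$ have conditional means at most $x-\delta_k<0$. Azuma's inequality and a union bound over time show that the deficits are tight, uniformly in $Q_1(0)$. Lemma IV.3 applies, and the network is stable. ∎

### B. Necessary Conditions

As in [10], we saturate some nodes and show that, if their queues start high enough, they never empty with positive probability. On that event the saturation has no effect, so no dominance argument is needed.

Define the *idle clock* $I(t)=\sum_{s<t}\sigma_0(s)$. Let $N_i(t)$ count the solo slots of $i$ before time $t$. Let $A_i(t)$ count the packets that have joined queue $i$, where a packet that stays after a solo slot is counted as joining again.

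**Lemma IV.5.** *Almost surely there is a nondecreasing function $\xi(t)=o(I(t))+O(1)$ such that $|N_i(t)-y_iI(t)|\le\xi(t)$ for every saturated node, and*

$$N_i(t)\ge\min_{s\le t}\big[A_i(s)+y_i(I(t)-I(s))\big]-\xi(t)\tag{13}$$

*for every other node. The same holds if $N_i$ and $A_i$ count only actual departures and arrivals and $y_i$ is replaced by $(1-P_{ii})y_i$.*

*Proof.* When $Q_i>0$, put $\vartheta=y_i\sigma_0/\sigma_i$, with $0/0=0$. By (8), $\vartheta\in[0,1]$. The martingale

$$\sum_{s<t}\mathbf 1\{Q_i(s)>0\}\big(\vartheta(s)\Delta N_i(s)-y_i\sigma_0(s)\big)$$

has predictable quadratic variation at most $y_iI(t)$. By the strong law for martingales, the running maximum of its absolute value is $o(I(t))+O(1)$.

For a saturated node, $\vartheta=1$ whenever $\sigma_i>0$, which gives the first claim. For another node, let $s\le t$ be the last time its queue was empty, or $s=0$ if there is none. Then $N_i(s)\ge A_i(s)$, and the node has a packet in slots $s+1,\dots,t-1$. This gives (13). The proof for departures is the same. ∎

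*Proof of Proposition III.1(b).* We use the nonlinear traffic equations of Goodman and Massey [17]. Let $v$ be the least solution of

$$v_f=y_f\quad(f\in\mathcal S),\qquad v_k=\min\Big(y_k,\sum_iv_iP_{ik}\Big)\quad(k\in\mathcal R),$$

obtained by monotone iteration from zero. Let $\mathcal O=\{k\in\mathcal R:\sum_iv_iP_{ik}>y_k\}$. If $\mathcal O$ were empty, $v$ would solve (1), giving $u=v\le y$ against the hypothesis. So $\mathcal O$ is nonempty.

Saturate the relays in $\mathcal O$. Solo slots never cease, and each packet uses only finitely many of them before leaving the unsaturated relays. So infinitely many belong to saturated nodes, and Lemma IV.5 gives $I(t)\to\infty$.

Let $\ell_i=\liminf N_i(t)/I(t)$. Then $\ell_i=y_i$ on $\mathcal S\cup\mathcal O$. The strong law for the channel outcomes gives $\liminf A_k/I\ge\sum_i\ell_iP_{ik}$ for every relay. With (13), this gives $\ell_k\ge\min(y_k,\sum_i\ell_iP_{ik})$. Induction along the iteration yields $\ell\ge v$. Consequently, for $k\in\mathcal O$,

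$$\liminf_{t\to\infty}\frac{A_k(t)-N_k(t)}{I(t)}\ge\sum_iv_iP_{ik}-y_k>0 .$$

So $A_k-N_k$ is bounded below and tends to infinity. Start the relays in $\mathcal O$ with the credits of saturated nodes and with large enough queues. With positive probability these queues never empty and tend to infinity. Lemma IV.1 gives instability. ∎

*Proof of Proposition III.2 for $r>1$.* Saturate the sources. By Proposition III.1(a), the net input to source $f$ up to time $t$ is $(\lambda_f-\mu_f)t+o(t)$, and $\lambda_f>\mu_f$ for every $f$. If the source queues start high enough, then with positive probability they never empty and tend to infinity. ∎

*Proof of the converse in Proposition III.3.* Fix any transmission probabilities. Let $y=\min_iy_i$, and let $j$ be the first node that attains this minimum. Since $y/(1+y)\le\min_i\delta_i$, we have $a\psi(y)\le\lambda^*$. It suffices to prove instability for $\lambda>a\psi(y)$.

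Saturate node $j$. Let $D_i(t)$ count the departures from node $i$, and let $D_0(t)=\lambda t+o(t)$ count the external arrivals. Put $\Gamma(t)=ayI(t)$. Choose $c>1$ with $y_i\ge cy$ for all $i<j$. Applying Lemma IV.5 along the chain, and enlarging $\xi$, we obtain

$$|D_j(t)-\Gamma(t)|\le\xi(t),\qquad D_i(t)\ge\Gamma(t)-\xi(t)\quad(i>j),\tag{14}$$

$$D_i(t)\ge\min_{s\le t}\big[D_0(s)+c(\Gamma(t)-\Gamma(s))\big]-\xi(t)\quad(0\le i<j).\tag{15}$$

Node $j$ is silent in a fraction $1/(1+y)$ of the slots. These include all idle slots and all solo slots of other nodes. By the strong law,

$$I(t)+\frac1a\sum_{1\le i\le h,\ i\ne j}D_i(t)\le\frac{t}{1+y}+o(t).\tag{16}$$

Let $\theta=\limsup\Gamma(t)/t$, and suppose that $\theta\ge\lambda$. Take a sequence of times along which $\Gamma(t)=\theta t+o(t)$. At these times $\Gamma(t)-\Gamma(s)\ge\lambda(t-s)-o(t)$, uniformly in $s\le t$. By (14) and (15), every $D_i(t)$ is then at least $\lambda t-o(t)$. Inequality (16) becomes

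$$\frac\lambda a\Big(\frac1y+h-1\Big)\le\frac1{1+y},$$

that is, $\lambda\le a\psi(y)$. This is a contradiction, so $\theta<\lambda$ almost surely.

Choose $c'\in(1,c]$ with $c'\theta<\lambda$. Then $D_0(s)\ge c'\Gamma(s)-O(1)$. By (14) and (15),

$$D_{j-1}(t)-D_j(t)\ge(c'-1)\Gamma(t)-2\xi(t)-O(1),$$

which is bounded below. Start node $j$ with the credit of a saturated node and a large enough queue. With positive probability it never empties. On that event, nodes $1,\dots,j$ together hold at least $D_0(t)-D_j(t)\ge(\lambda-\theta)t-o(t)$ packets. Lemma IV.1 gives instability. ∎

## V. Conclusion

With saturated sources, a collision channel shared by any number of harvesting relays without their own traffic can be solved exactly, apart from equality cases. One linear system gives the stability condition, the throughput and the limit law of the relay queues. The relays' harvesting rates enter only the stability condition. The solution also gives the threshold for balanced bursty traffic under the hypotheses of Proposition III.2, and the maximum stable throughput of chains with identical links.

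We have not determined the full stability region for bursty traffic. Proposition III.2 does not cover unbalanced arrivals, sources with $q_f>\delta_f$, persistent relays, or relays that saturated sources would overload. Finite batteries and multipacket reception also lie outside the present proofs, which rely on unlimited energy storage and on at most one packet moving per slot.
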